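# The Exact Regret of Optimism for Ranking and Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of KL-CombUCB, the standard optimistic algorithm for combinatorial semi-bandits, on every instance. Divided by $\log T$, it converges to a constant given by an explicit convex program, and a simpler program bounds it in finite time. For means that are not too large, the worst ratio of this constant to the optimal one equals, within 4%, the largest number of elements exchanged along an edge of the polytope of arms. The algorithm is optimal on all instances exactly when the arms are the bases of a matroid.

For ranking $K$ items among $L$ with gap $\Delta$, the known coefficient of $\log T$ for this algorithm is $O(LK^2/\Delta)$. We show that its true worst case is $\Theta((LK+K^2\log K)/\Delta)$. Under the Position-Based Model it drops to $O(L\log K/\Delta)$, although the algorithm knows nothing of the model. This is the rate of the unimodal algorithm GRAB up to a logarithmic factor. We determine that factor and prove that every algorithm that remains consistent outside the model must pay it.

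## 1. Introduction

A recommender system that fills $K$ positions of a page with items from a catalog of size $L$ learns only from the clicks on what it shows. This is a combinatorial semi-bandit (Gai et al., 2012; Chen et al., 2013). The usual solution is to compute an upper confidence bound for each item–position pair and to display the assignment with the largest sum. We study its Kullback–Leibler version, KL-CombUCB. The available regret bound is $O(LK^2/\Delta\cdot\log T)$ (Kveton et al., 2015).

In the Position-Based Model (PBM), a click probability is the product of an item's attractiveness and a position's visibility. For this model Gauthier et al. (2021) designed GRAB, which learns a graph of degree $L-1$ on recommendations and explores only the neighbors of the current leader. Their bound $O(L/\Delta\cdot\log T)$ is smaller by a factor $K^2$, and they proposed carrying the method to other combinatorial problems. Along the way they proved a second bound for KL-CombUCB, driven by the number of elements in which two arms differ and incomparable with the first.

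These are all upper bounds. They leave open what optimism actually costs, and therefore how much a learned graph can save. We answer both questions.

- We compute the limit of $R(T)/\log T$ for KL-CombUCB on every combinatorial semi-bandit, ties included (Theorem 1), and give a finite-time counterpart (Theorem 2).
- We identify the geometric quantity that governs its distance from optimality (Theorem 3).
- We find the exact order of its worst-case regret for ranking, with an arbitrary click matrix (Theorem 4) and under PBM (Theorem 5).

Section 2 reviews earlier work and Section 3 introduces the setting and the convex program. Section 4 recalls the algorithm, Section 5 contains the results, and Section 6 concludes.

*Table 1.* Coefficient of $\log T$ for ranking, in the worst case over instances with gap $\Delta$. Here $\Lambda=\log(2+\min\{K,\log_2(1/\Delta)\})$.

| Algorithm | Setting | Relies on the click model | Coefficient |
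|---|---|---|---|
| CombUCB1 (Kveton et al., 2015) | any matrix | no | $O(LK^2/\Delta)$ |
| ESCB-type (Degenne & Perchet, 2016) | any matrix, independent clicks | no | $O(LK\log^2K/\Delta)$ |
| BG-CTS (Zhang & Combes, 2024) | any matrix, independent clicks | no | $O(LK\log K/\Delta)$ |
| **KL-CombUCB (Theorem 4)** | any matrix | no | $\Theta((LK+K^2\log K)/\Delta)$ |
| GRAB (Gauthier et al., 2021) | PBM | yes | $O(L/\Delta)$ |
| **KL-CombUCB (Theorem 5)** | PBM | no | $\Theta(L\Lambda/\Delta)$ |
| **Any consistent algorithm (Theorem 5)** | PBM | no | $\Omega(L\Lambda/\Delta)$ |

## 2. Related Work

For a ground set $E$ and arms of size $K$, Kveton et al. (2015) proved the coefficient $O(|E|K/\Delta)$ and showed it to be tight on a family of disjoint arms. Theorem 2 of Gauthier et al. (2021) gives the coefficient $\sum_{a\ne a^*}2|a\setminus a^*|^2/\Delta_a$. Exact constants for this type of algorithm were known for ordinary bandits (Garivier & Cappé, 2011) and for matroids (Talebi & Proutière, 2016). Kalvit & Zeevi (2021) and Han et al. (2024) describe the allocations of UCB in ordinary bandits. In those settings each sub-optimal element can be tested by a single exchange. We know of no exact result for general families, where several uncertain elements share the gap of one arm.

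The best achievable constant is that of Graves & Lai (1997), specialized to semi-bandits by Combes et al. (2015). Cuvelier et al. (2021) compute it in polynomial time for several families. Examples where optimism misses the optimal constant are given by Lattimore & Szepesvári (2017) and Wagenmaker et al. (2021). Theorem 3 measures the loss of KL-CombUCB for each family. Its parameter is close to the width used in pure exploration by Chen et al. (2014).

Under PBM, PMED is asymptotically optimal among algorithms that may trust the model (Komiyama et al., 2017). Coefficients nearly linear in the number of items have been obtained through unimodality (Gauthier et al., 2021; 2022; Gaudel & Rodet, 2022) and through rank-one elimination (Sentenac et al., 2021). Each of these algorithms is built around its structural assumption.

Our proofs borrow three ideas.

- The potential in Theorem 1 is modeled on that of Beckmann et al. (1956) for traffic equilibria. The comparison in Theorem 3 follows the pattern of price-of-anarchy bounds (Roughgarden & Tardos, 2002).
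- Theorem 2 spreads the gap of an arm over its elements and subtracts it from their bonuses. This device is due to Wang & Chen (2017) and, in reinforcement learning, to Simchowitz & Jamieson (2019) and Dann et al. (2021).
- Lemma 3 is a weighted version of arguments on feedback arc sets by Fox et al. (2010) and Huang et al. (2013).

## 3. Ranking as a Combinatorial Semi-Bandit

Let $E$ be a finite set of *elements* and $\mathcal A$ a family of subsets of $E$, the *arms*. Each arm has at most $K$ elements, and each element belongs to some arm. The vectors $c(t)\in\{0,1\}^E$ are i.i.d., with means $\rho_e\in(0,1)$. Their coordinates may be dependent. At iteration $t$ the learner chooses $a(t)\in\mathcal A$, observes $c_e(t)$ for $e\in a(t)$, and earns their sum.

Write $\mu_a=\sum_{e\in a}\rho_e$, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. We assume that some arm is sub-optimal, and let $\Delta$ be the smallest positive gap. The regret is
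$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{a(t)}.$$
Let $\Delta_e=\min_{a\ni e}\Delta_a$, and let $F=\{e:\Delta_e>0\}$ be the set of elements that lie in no optimal arm. For $s\in\mathbb R^F$, put $s(a)=\sum_{e\in a\cap F}s_e$.

In a *ranking problem*, $E=[L]\times[K]$ with $L\ge K\ge2$. An arm is a set $\{(a_k,k):k\in[K]\}$, where $a_1,\dots,a_K$ are distinct items. PBM is the case $\rho_{i,k}=\theta_i\kappa_k$ with $\theta_i,\kappa_k\in(0,1]$. The learner knows neither the order of the items nor that of the positions.

### 3.1. Certificates

**Definition 1 (Certificate).** A vector $s\in(0,\infty)^F$ is a *certificate* if
$$s(a)\le\Delta_a\quad\text{for all }a\in\mathcal A. \tag{1}$$

Equivalently, the optimal arms stay optimal when every $\rho_e$, $e\in F$, is raised by $s_e$ at the same time. The set $\mathcal S$ of certificates is convex. It contains the constant vector $\Delta/K$, and its members satisfy $s_e\le\Delta_e$.

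Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Set $d_e(x)=\mathrm{kl}(\rho_e,\rho_e+x)$, with $d_e(x)=\infty$ for $x\ge1-\rho_e$. Define
$$V=\min_{s\in\mathcal S}\sum_{e\in F}\frac1{s_e},\qquad G(s)=\sum_{e\in F}\int_{s_e}^\infty\frac{dx}{d_e(x)}.$$

The function $G$ is convex and continuously differentiable, and it diverges when a coordinate tends to $0$. Truncating $s_e$ at $1-\rho_e$ does not change $G$, and $G$ is strictly convex on truncated vectors. Hence $G$ has exactly one minimizer $s^*$ over $\mathcal S$ with $s_e^*\le1-\rho_e$ for all $e$. Put
$$n_e^*=\frac1{d_e(s_e^*)},\qquad C=\langle n^*,s^*\rangle=\sum_{e\in F}\frac{s_e^*}{\mathrm{kl}(\rho_e,\rho_e+s_e^*)}. \tag{2}$$
Since $\nabla G(s^*)=-n^*$, optimality gives
$$\langle n^*,s\rangle\le C\quad\text{for all }s\in\mathcal S. \tag{3}$$

### 3.2. Relation with Unimodality

Two arms are *adjacent* if their indicator vectors span an edge of the convex hull of all arms. The *exchange distance* of $\mathcal A$ is
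$$\delta=\max\{|a\setminus a'|:a,a'\text{ adjacent}\}.$$

Suppose that the optimal arm $a^*$ is unique. Each vector $\mathbf 1_a-\mathbf 1_{a^*}$ is a nonnegative combination of the edge directions at $a^*$, and both sides of (1) are linear in this vector. It therefore suffices to check (1) on arms adjacent to $a^*$.

The optimality conditions then express $n^*$ as a nonnegative combination of adjacent arms for which (1) is an equality. By Carathéodory's theorem, at most $|F|$ of them are needed, and dropping all other constraints leaves $s^*$ unchanged. So Theorem 1 will say that KL-CombUCB pays, to first order, what it would pay if it were given this small neighborhood in advance.

### 3.3. The Optimal Constant

An algorithm is *consistent* if $R(T)=o(T^\gamma)$ for every $\gamma>0$ and every $\rho\in(0,1)^E$, with independent coordinates.

Suppose that all arms have size $K$ and that $a^*$ is unique. For $\alpha\in[0,\infty)^{\mathcal A}$, write $w_e=\sum_{a\ni e}\alpha_a$. Call $\alpha$ *sufficient* if, for every arm $a$ and every $x$ with $0\le x_e<1-\rho_e$,
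$$x(a)>\Delta_a\quad\Longrightarrow\quad\sum_{e\in a\cap F}w_ed_e(x_e)\ge1. \tag{4}$$
Let $C_{\rm GL}$ be the infimum of $\sum_a\alpha_a\Delta_a$ over sufficient $\alpha$. With independent coordinates, every consistent algorithm has $\liminf R(T)/\log T\ge C_{\rm GL}$ (Graves & Lai, 1997; Combes et al., 2015, Theorem 1).

Raising a single element in (4) shows that $w_e\ge1/d_e(\Delta_e)$. Thus, for every sufficient $\alpha$ and every certificate $s$,
$$\sum_a\alpha_a\Delta_a\ \ge\ \sum_{e\in F}w_es_e\ \ge\ \sum_{e\in F}\frac{s_e}{d_e(\Delta_e)}. \tag{5}$$

## 4. KL-CombUCB Algorithm

Let $T_e(t)$ be the number of observations of $e$ before iteration $t$, and let $\hat\rho_e(t)$ be their mean. Set $u_t=\log t+3\log\log t$ for $t\ge3$, and $u_1=u_2=u_3$. The index of $e$ is
$$b_e(t)=\sup\{p\in[\hat\rho_e(t),1]:T_e(t)\,\mathrm{kl}(\hat\rho_e(t),p)\le u_t\},$$
with $b_e(t)=1$ if $T_e(t)=0$.

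**Algorithm 1 (KL-CombUCB).** For $t=1,2,\dots$:

1. Play any $a(t)\in\arg\max_{a\in\mathcal A}\sum_{e\in a}b_e(t)$.
2. Observe $c_e(t)$ for $e\in a(t)$.

**Remark 1 (Initialization).** The version of Gauthier et al. (2021) begins with at most $|E|$ forced iterations. They do not affect Theorem 1, and they add at most $K|E|$ to the finite-time bounds.

**Remark 2 (Complexity).** For ranking, each iteration solves one linear assignment problem, as GRAB does to find its leader.

## 5. Theoretical Analysis

### 5.1. The Exact Regret

**Theorem 1 (Exact Regret of KL-CombUCB).** *On every combinatorial semi-bandit, with any number of optimal arms and any tie-breaking rule,*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=C.$$
*Moreover, almost surely, $T_e(T)/\log T\to n_e^*$ for all $e\in F$, and each arm with $s^*(a)<\Delta_a$ is played $o(\log T)$ times.*

The proof first shows that the bonuses of the algorithm approach the set of certificates. A potential function then identifies the certificate they select. Finally we pass from trajectories to expectations.

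Let $\sigma_e:[0,\infty)\to(0,1-\rho_e]$ be the inverse of $1/d_e$. It is strictly decreasing and uniformly continuous, with $\sigma_e(0)=1-\rho_e$. For $e\in E$, define
$$n_e(t)=\frac{T_e(t)}{u_t},\qquad\beta_e(t)=\sigma_e(n_e(t)),\qquad\bar R(t)=\sum_{\tau<t}\Delta_{a(\tau)}.$$
Thus $\beta_e(t)$ is the bonus that $e$ would have if its empirical mean were exact. The vectors $n(t)$ and $\beta(t)$ collect the coordinates in $F$. The next two lemmas are proved in the appendix.

**Lemma 1 (The Bonuses Approach a Certificate).** *Almost surely, the number of sub-optimal plays before $t$ is $O(u_t)$, and*
$$\sum_{e\in a\cap F}\beta_e(t)\le\Delta_a+o(1)\ \text{ for all }a,\qquad\sum_{e\in a(t)\cap F}\beta_e(t)=\Delta_{a(t)}+o(1).$$

**Lemma 2 (Integrability).** *There are a deterministic constant $A$ and random variables $Z_T\ge0$ such that $\bar R(T+1)\le A\log T+Z_T$ and $\mathbb EZ_T=O(\log\log T)$.*

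*Proof of Theorem 1.* Let $\Phi(n)=\sum_{e\in F}\int_0^{n_e}\sigma_e(y)\,dy$. Since $\sigma_e$ and $1/d_e$ are inverse functions,
$$\int_0^\infty(\sigma_e(y)-s_e)_+\,dy=\int_{s_e}^\infty\frac{dx}{d_e(x)}.$$
Therefore, for $n\ge0$ and $0<s_e\le1-\rho_e$,
$$\Phi(n)-\langle n,s\rangle\le G(s),\quad\text{with equality if and only if }s=\sigma(n). \tag{6}$$

Fix a trajectory on which Lemma 1 holds. Elements of $F$ occur only in sub-optimal arms, so $n(t)$ is bounded. Hence $\beta(t)$ stays in a compact subset of $(0,\infty)^F$, and its limit points are certificates. It follows that
$$G(\beta(t))\ge G(s^*)-o(1). \tag{7}$$

Consider the potential
$$\Psi(t)=u_t\,\Phi(n(t))-\bar R(t).$$
We pass from $t$ to $t+1$ in two moves.

The first move updates the counts and $\bar R$, keeping $u_t$ fixed. If $a(t)$ is optimal, $\Psi$ does not change. Otherwise it changes by at least
$$\sum_{e\in a(t)\cap F}\sigma_e\big(n_e(t)+1/u_t\big)-\Delta_{a(t)},$$
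which is $o(1)$ by Lemma 1 and uniform continuity. There are $O(u_t)$ sub-optimal plays before $t$, so these moves contribute at least $-o(u_t)$ in total.

The second move raises $u_t$ to $u_{t+1}$, keeping the new vector of counts $N$ fixed. By the equality case of (6),
$$\frac{d}{du}\,u\,\Phi(N/u)=G(\sigma(N/u)),$$
which is non-increasing in $u$. This move therefore adds at least $(u_{t+1}-u_t)\,G(\beta(t+1))$.

Summing both kinds of moves and using (7), we obtain
$$\liminf_{t\to\infty}\Psi(t)/u_t\ge G(s^*). \tag{8}$$
On the other hand,
$$\frac{\Psi(t)}{u_t}=\Big[\Phi(n(t))-\langle n(t),s^*\rangle\Big]-\frac1{u_t}\sum_{\tau<t}\big(\Delta_{a(\tau)}-s^*(a(\tau))\big).$$
The bracket is at most $G(s^*)$ by (6), and each term of the sum is nonnegative by (1). So (8) forces the bracket to tend to $G(s^*)$ and the sum to be $o(u_t)$.

The first fact and the equality case of (6) give $n(t)\to n^*$. The second gives the claim on arms with $s^*(a)<\Delta_a$. Together they give $\bar R(t)/u_t\to\langle n^*,s^*\rangle=C$. Recall that $u_t\sim\log t$.

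Finally, take $A>C$ in Lemma 2. By bounded convergence, the mean of $\min\{A,\bar R(T+1)/\log T\}$ tends to $C$. It differs from $R(T)/\log T$ by at most $\mathbb EZ_T/\log T$, which tends to $0$. ∎

In particular, KL-CombUCB is consistent, so $C\ge C_{\rm GL}$. Certificates also control the regret at a finite horizon.

**Theorem 2 (Finite-Time Upper-Bound).** *If the optimal arm is unique, then for all $T\ge16$,*
$$R(T)\le4V(u_T+1)+2|E|+c_0K\log\log T,$$
*where $c_0$ is an absolute constant.*

The certificate $s_e=\Delta/K$ gives $V\le|E|K/\Delta$, the order obtained by Kveton et al. (2015). The certificate $s_e=\min_{a\ni e}\Delta_a/|a\setminus a^*|$ gives $V\le\sum_{a\ne a^*}|a\setminus a^*|^2/\Delta_a$, the order obtained by Gauthier et al. (2021). The two earlier bounds thus come from two feasible points of one program.

### 5.2. The Price of Optimism

Call an instance *moderate* if $\rho_e+\Delta_e\le1/2$ for all $e\in F$. This holds whenever $\mu^*\le1/2$. For ranking it holds whenever all click probabilities are at most $1/4$, since one swap or replacement brings any pair into the optimal arm.

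**Theorem 3 (Price of Optimism).** *Suppose that all arms have size $K$, and consider instances with a unique optimal arm.*

1. *The supremum of $C/C_{\rm GL}$ over moderate instances lies in $[\delta,\,1.04\,\delta]$.*
2. *The equality $C=C_{\rm GL}$ holds on all instances, moderate or not, if and only if $\mathcal A$ is the set of bases of a matroid.*

### 5.3. Ranking

For ranking, $\delta=K$, so there are matrices on which optimism loses a factor close to $K$. The next theorem shows that this loss never multiplies the worst-case cost $LK/\Delta$. In this subsection the optimal recommendation is unique, $T\ge16$, and all hidden constants are absolute.

**Theorem 4 (Arbitrary Click Matrix).** *On every ranking problem, KL-CombUCB satisfies*
$$R(T)=O\Big(\frac{LK+K^2\log K}{\Delta}\log T\Big).$$
*For all $L\ge K\ge2$ and $\Delta\le1/8$, some matrix with gap $\Delta$ has $C=\Omega((LK+K^2\log K)/\Delta)$ and $C_{\rm GL}=\Omega(LK/\Delta)$.*

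KL-CombUCB thus has the optimal worst-case order as soon as $L\ge K\log K$, even with dependent clicks. The proof rests on the following lemma, in which $H_n=\sum_{j\le n}1/j$.

**Lemma 3 (Spreading the Cost of Cycles).** *Give real costs $\gamma_{xy}$ to the arcs of the complete digraph on $n\ge2$ vertices, so that every directed cycle costs at least $\Delta$. Then there is a vector $p$ such that all $s_{xy}=\gamma_{xy}+p_x-p_y$ are positive and*
$$\sum_{x\ne y}\frac1{s_{xy}}\le\frac{30\,n^2H_n}{\Delta}.$$

Under PBM, much larger certificates exist.

**Lemma 4 (A Certificate for PBM).** *Under PBM, $s_e=\Delta_e/2$ is a certificate.*

**Theorem 5 (Position-Based Model).** *Let $\Lambda=\log(2+\min\{K,\log_2(1/\Delta)\})$.*

1. *On every PBM instance, KL-CombUCB satisfies $R(T)=O\big(\frac{L\Lambda}{\Delta}\log T\big)$.*
2. *On every PBM instance with click probabilities at most $1/2$,*
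$$\frac D2\le C_{\rm GL}\le C\le2D,\qquad\text{where }D=\sum_{e\in F}\frac{\Delta_e}{\mathrm{kl}(\rho_e,\rho_e+\Delta_e)}.$$
3. *For all $L\ge K\ge2$ and $\Delta\le(8K)^{-4}$, some PBM instance with gap $\Delta$ has $C_{\rm GL}=\Omega(L\Lambda/\Delta)$.*

### 5.4. Discussion

Under PBM the smallest gap is attained in GRAB's neighborhood of the optimum, so $\Delta$ has the same meaning in both analyses. The rate of KL-CombUCB exceeds GRAB's rate $L/\Delta$ by the factor $\Lambda$, where the earlier bounds suggested $K^2$. By part 3 of Theorem 5, this factor is unavoidable for an algorithm that must also work when the model is wrong. By part 2, no such algorithm improves on KL-CombUCB by more than a factor $4$ on any PBM instance with click probabilities at most $1/2$.

Our bounds for ranking also have no hidden lower-order term. In the analysis of GRAB, the $\log\log T$ term is summed over all $L!/(L-K)!$ possible leaders.

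Trusting the model can still save more than $\Lambda$ on particular instances. If several positions are almost equally visible, $D$ charges a poor item at each of them, whereas GRAB's bound charges it once. GRAB's guarantee also covers relaxed unimodal matrices outside PBM, for which we prove only Theorem 4.

## 6. Conclusion

The bonuses of KL-CombUCB converge to the solution of a convex program, and that solution gives its regret on every combinatorial semi-bandit. For a family of equal-size arms, the exchange distance tells how much a more elaborate consistent algorithm can gain on moderate instances. For ranking, plain optimism is within a logarithmic factor of the optimal worst case on arbitrary matrices. Under PBM it reaches the best worst-case rate compatible with consistency. The argument uses additive rewards, and the corresponding question for cascade-type feedback is left open.

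---

Appendix A collects standard inequalities. Appendices B and C complete the proof of Theorem 1, and Appendices D and E prove Theorems 2 and 3. Appendices F and G treat arbitrary click matrices, and Appendices H and I treat PBM.

## A. Preliminaries to the Analysis

With $v(p)=p(1-p)$, we have
$$d_e(x)=\int_0^x\frac{y\,dy}{v(\rho_e+y)}. \tag{9}$$
The function $d_e$ is convex and vanishes at $0$, and $v$ increases on $[0,1/2]$. Hence
$$d_e(yx)\le y\,d_e(x)\ \text{ if }0<y\le1,\qquad d_e(yx)\le y^2d_e(x)\ \text{ if }y\ge1\text{ and }\rho_e+yx\le\tfrac12. \tag{10}$$
Equation (9) also gives $d_e(x)\ge2x^2$, and
$$d_e(x)\le5x^2\quad\text{if }[\rho_e,\rho_e+x]\subseteq[\tfrac18,\tfrac12]. \tag{11}$$
By Pinsker's inequality, when $T_e(t)\ge1$,
$$b_e(t)\le\hat\rho_e(t)+\sqrt{u_t/(2T_e(t))}. \tag{12}$$

The successive observations of an element $e$ form an i.i.d. sequence, which we extend if $e$ is played finitely often. Let $\hat\rho_{e,n}$ be the mean of its first $n$ terms. Hoeffding's inequality gives
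$$\sum_{n\ge1}\mathbb P(\hat\rho_{e,n}-\rho_e\ge y)\le\sum_{n\ge1}\exp(-2ny^2)\le\frac1{2y^2}. \tag{13}$$
Theorem 10 of Garivier & Cappé (2011) states that $\mathbb P(b_e(t)<\rho_e)\le\lceil u_t\log t\rceil\exp(1-u_t)$. Summing, we get an absolute constant $c_1$ such that, for $T\ge16$,
$$\sum_{t\le T}\mathbb P(b_e(t)<\rho_e)\le c_1\log\log T. \tag{14}$$

## B. Proof of Lemma 1 (The Bonuses Approach a Certificate)

We first show that, almost surely,
$$b_e(t)=\rho_e+\beta_e(t)+o(1)\quad\text{for all }e\in E. \tag{15}$$
If $T_e(t)$ stays bounded, both $b_e(t)$ and $\rho_e+\beta_e(t)$ tend to $1$. Otherwise $\hat\rho_e(t)\to\rho_e$. The map $(p,n)\mapsto\sup\{q\in[p,1]:\mathrm{kl}(p,q)\le1/n\}$ is continuous on the compact set $[\rho_e/2,(1+\rho_e)/2]\times[0,\infty]$. It is therefore uniformly continuous, and (15) follows.

Define
$$M(t)=\max_{a\in\mathcal A}\Big(\sum_{e\in a}\beta_e(t)-\Delta_a\Big)\ge0.$$
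By (15), the arm $a(t)$ attains this maximum up to $o(1)$. We claim that $M(t)\to0$.

Suppose instead that $M(t)\ge\epsilon>0$ for arbitrarily large $t$. For such $t$ and for $\tau\in[t/2,t]$, we have $n_e(\tau)\le n_e(t)u_t/u_\tau$. The first inequality of (10) then gives
$$\beta_e(\tau)\ge\beta_e(t)\,u_\tau/u_t\ge\beta_e(t)-o(1).$$
Thus $M(\tau)\ge\epsilon-o(1)$, uniformly in $\tau$. For large $t$, each arm $a(\tau)$ therefore contains an element with $\beta_e(\tau)\ge\epsilon/(2K)$. Since $d_e(x)\ge2x^2$, this element has $T_e(\tau)\le2K^2u_t/\epsilon^2$. Playing it increases its count, so at most $|E|(1+2K^2u_t/\epsilon^2)$ iterations can be of this kind. That is fewer than $t/2$ for large $t$, a contradiction.

For $e\notin F$, an optimal arm containing $e$ shows that $\beta_e(t)\le M(t)\to0$. Both displayed claims of the lemma follow.

Finally, at any sufficiently late sub-optimal play $\tau$, some $e\in a(\tau)$ has $\beta_e(\tau)\ge\Delta/(2K)$. The same counting bounds the number of these plays before $t$ by $O(u_t)$. ∎

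## C. Proof of Lemma 2 (Integrability)

Fix an optimal arm $a^*$, and let $t\le T$ be a sub-optimal play. Either $b_e(t)<\rho_e$ for some $e\in a^*$, or $\sum_{e\in a(t)}b_e(t)\ge\mu^*$. In the second case some $e\in a(t)$ has $b_e(t)-\rho_e\ge\Delta/K$. By (12), one of the following holds:

1. Some $e\in a^*$ has $b_e(t)<\rho_e$.
2. Some $e\in a(t)$ has $T_e(t)\ge1$ and $\hat\rho_e(t)-\rho_e\ge\Delta/(2K)$.
3. Some $e\in a(t)$ has $T_e(t)\le2K^2u_T/\Delta^2$.

The third case occurs at most $|E|(1+2K^2u_T/\Delta^2)$ times. By (14) and (13), the first two occur $O(\log\log T)$ times in expectation. Each play costs at most $K$. ∎

## D. Proof of Theorem 2 (Finite-Time Upper-Bound)

Let $s$ be a certificate that attains $V$, and let $U_t$ be the number of $e\in a^*$ with $b_e(t)<\rho_e$. The arm $a=a(t)$ satisfies $\sum_{e\in a\setminus a^*}b_e(t)\ge\sum_{e\in a^*\setminus a}b_e(t)$. Hence
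$$\Delta_a\le\sum_{e\in a\setminus a^*}(b_e(t)-\rho_e)+U_t.$$
Since $a^*$ is unique, $a\setminus a^*=a\cap F$. Using $\Delta_a\le2\Delta_a-s(a)$, we obtain
$$\Delta_a\le\sum_{e\in a\cap F}\big(2(b_e(t)-\rho_e)-s_e\big)+2U_t. \tag{16}$$

Sum (16) over $t\le T$ and group the terms by element. The first play of $e$ contributes at most $2$. By (12), the play that follows $n\ge1$ observations contributes at most
$$\Big(\sqrt{2u_T/n}-\frac{s_e}2\Big)_++2\Big(\hat\rho_{e,n}-\rho_e-\frac{s_e}4\Big)_+.$$
The first terms sum to at most
$$\int_0^\infty\Big(\sqrt{2u_T/y}-\frac{s_e}2\Big)_+dy=\frac{4u_T}{s_e}.$$
By (13), the expected sum of the second terms is at most $2\int_{s_e/4}^\infty dy/(2y^2)=4/s_e$. Finally, (14) gives $\mathbb E\sum_t2U_t\le2c_1K\log\log T$. ∎

## E. Proof of Theorem 3 (Price of Optimism)

**Upper bound.** Let $\alpha$ be sufficient, and put $x_e=\sigma_e(\delta w_e)$. We claim that $x$ is a certificate.

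If not, Section 3.2 gives an arm $a$ adjacent to $a^*$ with $x(a)>\Delta_a$. For small $\eta>0$, the vector $x'=(1-\eta)x$ still has $x'(a)>\Delta_a$. It also satisfies $x'_e<1-\rho_e$ and $w_ed_e(x'_e)<1/\delta$ for every $e$. Since $|a\cap F|\le\delta$, this contradicts (4).

On a moderate instance we therefore have $x_e\le\Delta_e\le1/2-\rho_e$. Set $y_e=x_e/s_e^*$. By (10),
$$\delta w_e=\frac1{d_e(x_e)}\ge n_e^*\min\{y_e^{-1},y_e^{-2}\}\ge n_e^*\,(2.365-1.4\,y_e).$$
The last step uses the AM–GM inequality twice:
$$y^{-1}+1.4y\ge2\sqrt{1.4}>2.365,\qquad y^{-2}+1.4y\ge3\,(0.7)^{2/3}>2.365.$$
Now (5) and (3) give
$$\delta\sum_a\alpha_a\Delta_a\ge\delta\sum_{e\in F}w_es_e^*\ge2.365\,C-1.4\,\langle n^*,x\rangle\ge0.965\,C.$$
Thus $C\le1.04\,\delta\,C_{\rm GL}$.

**Lower bound.** Choose adjacent arms $a^*,a'$ with $|a'\setminus a^*|=\delta$. Choose $z\in[-1,1]^E$ so that these two arms are the only maximizers of $\sum_{e\in a}z_e$. Let $p=1/(4K)$ and $0<\epsilon\le\eta\le p/4$. Take $\rho_e=p+\eta z_e$, and add $\epsilon$ to one element of $a^*\setminus a'$.

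All arms have the same size, so $a^*$ is the unique optimum and $\Delta_{a'}=\epsilon$. For fixed $\eta$, the other gaps stay bounded away from $0$ as $\epsilon\to0$. The instance is moderate because $\mu^*\le1/2$.

Put $v_-=v(p-\eta)$ and $v_+=v(p+2\eta)$. For $e\in a'\setminus a^*$ and $x\le\epsilon$, equation (9) gives $x^2/(2v_+)\le d_e(x)\le x^2/(2v_-)$. Since $s^*(a')\le\epsilon$,
$$C\ge\sum_{e\in a'\setminus a^*}\frac{2v_-}{s_e^*}\ge\frac{2v_-\delta^2}{\epsilon}.$$

Next take $\alpha_{a'}=2v_+\delta/\epsilon^2$, and $\alpha_a=K/\Delta_a^2$ for every other sub-optimal arm. To check (4), scale $x$ down until $x(a)=\Delta_a$ and apply Cauchy–Schwarz. For $a'$ this gives $\sum d_e(x_e)\ge\epsilon^2/(2v_+\delta)$, and for the other arms it gives $\sum d_e(x_e)\ge2\Delta_a^2/K$. So $\alpha$ is sufficient, and $C_{\rm GL}\le2v_+\delta/\epsilon+O(1)$.

Letting $\epsilon\to0$ and then $\eta\to0$ shows that the supremum is at least $\delta$.

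**Matroids.** A family of sets of equal size is the set of bases of a matroid if and only if every edge of its polytope exchanges one element (Gelfand et al., 1987). If $\delta\ge2$, part 1 gives an instance with $C>C_{\rm GL}$.

If $\delta=1$, the vector $(\Delta_e)_{e\in F}$ satisfies (1) on adjacent arms, so it is a certificate. It dominates all other certificates. Hence $s_e^*=\min\{\Delta_e,1-\rho_e\}$ and $C=\sum_e\Delta_e/d_e(\Delta_e)$. By (5), $C\le C_{\rm GL}$. This direction recovers the constant of Talebi & Proutière (2016). ∎

## F. Proof of Lemma 3 (Spreading the Cost of Cycles)

By scaling, assume $\Delta=1$. The costs $\gamma_{xy}-1/n$ have no negative cycle, so shortest-path distances give a vector $p$ for which all $s_{xy}$ are positive.

Among such vectors, choose one that minimizes $\sum1/s_{xy}$. The minimum is attained, because $s_{xy}+s_{yx}$ does not depend on $p$ and the objective diverges at the boundary. Differentiating in $p_x$ shows that the weights $f_{xy}=s_{xy}^{-2}$ form a circulation: the weight entering each vertex equals the weight leaving it.

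We view the $s_{xy}$ as lengths. Every directed cycle has length at least $1$.

**A light cut.** Let $U$ be a set of $m\ge2$ vertices. We split it into nonempty parts of sizes $k$ and $m-k$, so that the arcs crossing in one of the two directions weigh at most $400\,k(m-k)H_n$.

Fix $o\in U$. The vertices of $U$ at distance less than $1/2$ from $o$, and those at distance less than $1/2$ to $o$, have only $o$ in common. One of these two sets thus has at most $(m+1)/2$ members. Reversing all arcs if necessary, assume that it is the first.

Number the vertices of $U$ by their distance from $o$, so that $0=t_1\le\dots\le t_m$. Let $\nu$ be the measure with mass $\sqrt j-\sqrt{j-1}$ at $t_j$ for each $j$. Its total mass is $\sqrt m$.

The one-dimensional Hardy–Littlewood inequality says that the open intervals $I$ with $\nu(I)>\lambda|I|$ cover a set of length at most $2\nu(\mathbb R)/\lambda$. With $\lambda=5\sqrt m$, some $t\in(0,1/2)$ is left uncovered. This point is not an atom of $\nu$.

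Let $k$ be the number of $t_j$ below $t$. Then $1\le k\le(m+1)/2$, so $m-k\ge m/4$. For $i\le k<j$, the interval $[t_i,t_j]$ contains $t$. The triangle inequality and the choice of $t$ give
$$s_{ij}\ge t_j-t_i\ge\frac{\sqrt j-\sqrt{i-1}}{5\sqrt m}\ge\frac{j-i+1}{10\sqrt{jm}}.$$
Therefore
$$\sum_{i\le k<j}f_{ij}\le100\,m\sum_{j>k}j\Big(\frac1{j-k}-\frac1j\Big)=100\,mk\,H_{m-k}\le400\,k(m-k)H_n.$$

**An ordering.** Starting from the set of all vertices, order the two parts so that the light arcs point backward, and recurse inside each part. Each pair of vertices is separated exactly once. The backward arcs of the final order thus have total weight $W\le200\,n^2H_n$.

**Conclusion.** Number the vertices in this order. Since $f$ is a circulation, equal weights cross each prefix cut in the two directions, and the backward weight is at most $W$. Summing over the cuts gives $\sum f_{xy}|x-y|\le2nW$. By Cauchy–Schwarz,
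$$\Big(\sum_{x\ne y}\frac1{s_{xy}}\Big)^2\le\sum_{x\ne y}f_{xy}|x-y|\cdot\sum_{x\ne y}\frac1{|x-y|}\le2nW\cdot2nH_n\le800\,n^4H_n^2.\qquad∎$$

## G. Proof of Theorem 4 (Arbitrary Click Matrix)

**Upper bound.** Relabel the items so that $a_k^*=k$. On the vertex set $[K]$, put $\gamma_{ik}=\rho_{k,k}-\rho_{i,k}$. If $L>K$, add a vertex $0$ with
$$\gamma_{0k}=\min_{i>K}(\rho_{k,k}-\rho_{i,k}),\qquad\gamma_{k0}=0.$$
An arc $i\to k$ moves item $i$ to position $k$. An arc $0\to k$ brings in a new item, and an arc $k\to0$ removes item $k$. The cost of a directed cycle is thus the gap of a sub-optimal recommendation, so it is at least $\Delta$.

Let $s'$ be the lengths given by Lemma 3. For $i\ne k$, define
$$s_{i,k}=s'_{ik}/2\ \text{ if }i\le K,\qquad s_{i,k}=\Delta/2\ \text{ if }i>K.$$

To check (1) for a recommendation $a$, draw an arc $a_k\to k$ of cost $\rho_{k,k}-\rho_{a_k,k}$ whenever $a_k\ne k$. These costs sum to $\Delta_a$. The arcs form disjoint cycles in $[K]$, and paths that start at an item $i>K$ and then stay in $[K]$.

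Replace the start of each path by $0$, and close the path with an arc to $0$. This does not increase its cost. So the cost of each component is at least $\Delta$, and also at least the sum of $s'$ over its arcs within $[K]$. A component contains at most one item $i>K$. Averaging the two bounds and summing over components gives (1). Hence
$$V\le\frac{60(K+1)^2H_{K+1}+2(L-K)K}{\Delta}.$$
Now apply Theorem 2. A single swap shows that $\Delta\le2$, so the other terms of that theorem are absorbed.

**Lower bounds.** Take
$$\rho_{i,k}=\frac14-\frac\Delta K\big((k-i)\bmod K\big)\ \text{ for }i\le K,\qquad\rho_{i,k}=\frac14-\Delta\ \text{ for }i>K.$$
A nontrivial permutation of $[K]$ has a gap that is a positive multiple of $\Delta$. A recommendation that uses an item $i>K$ has gap at least $\Delta$. Single swaps and replacements show that $\Delta_e=\Delta$ for all $e\in F$.

For $1\le j<K$, the cyclic shift by $j$ has gap $j\Delta$. Its $K$ elements therefore satisfy $\sum1/s_e^*\ge K^2/(j\Delta)$, and different shifts are disjoint. The elements with $i>K$ have $s_e^*\le\Delta$. By (11),
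$$C\ge\frac15\sum_{e\in F}\frac1{s_e^*}\ge\frac{K^2H_{K-1}+(L-K)K}{5\Delta}.$$
Finally, $s_e=1/4-\rho_e$ is a certificate whose coordinates sum to at least $K(L-1)\Delta/2$. So (5) and (11) give $C_{\rm GL}\ge K(L-1)/(10\Delta)$. ∎

## H. Proof of Lemma 4 (A Certificate for PBM)

Relabel the items and positions so that $\theta$ and $\kappa$ are non-increasing, and set $\theta_{L+1}=\kappa_{K+1}=0$. For $p\in[L]$ and $q\in[K]$, let
$$x_p=\theta_p-\theta_{p+1},\qquad y_q=\kappa_q-\kappa_{q+1},\qquad m_{pq}=x_py_q\ge0.$$
Then $\rho_{i,k}=\sum_{p\ge i,\,q\ge k}m_{pq}$. Consequently
$$\Delta_a=\sum_{p,q}m_{pq}J_{pq}(a),\qquad J_{pq}(a)=\min(p,q)-\#\{k\le q:a_k\le p\}\ge0.$$
Counting the first $q$ positions, or the first $p$ items, gives
$$J_{pq}(a)=\#\{k\le q:a_k>p\}\ \text{ if }p\ge q,\qquad J_{pq}(a)\ge\#\{k>q:a_k\le p\}\ \text{ if }p\le q.$$

Define
$$g_{ik}=\sum_{k\le q\le p<i}m_{pq}\ \text{ for }i>k,\qquad g_{ik}=\sum_{i\le p\le q<k}m_{pq}\ \text{ for }i<k, \tag{17}$$
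where always $q\le K$. Exchanging the order of summation, we get
$$\sum_{k:\,a_k>k}g_{a_kk}=\sum_{p\ge q}m_{pq}J_{pq}(a)\le\Delta_a,\qquad\sum_{k:\,a_k<k}g_{a_kk}\le\sum_{p\le q}m_{pq}J_{pq}(a)\le\Delta_a.$$
So $g/2$ satisfies (1), and $g_{ik}\le\Delta_{(i,k)}$.

For the reverse inequality, put item $i$ at position $k$ and fill the other positions in order with the best remaining items. For this recommendation, $J_{pq}$ equals $1$ on the index set of (17) and $0$ elsewhere. Hence $\Delta_{(i,k)}=g_{ik}$. ∎

## I. Proof of Theorem 5 (Position-Based Model)

We keep the notation of Appendix H. By (17),
$$\Delta=\min_{q\le\min(K,L-1)}m_{qq}.$$

**Part 1.** Fix $i\ne k$. Let $I$ be the set of $q\le K$ with $\min(i,k)\le q<\max(i,k)$. Its size is $j=|\min(i,K+1)-k|$. The sum $g_{ik}$ contains $m_{qq}$ for each $q\in I$, so $g_{ik}\ge j\Delta$. It also contains one of $m_{pq}$ and $m_{qp}$ for each pair $p,q\in I$.

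For $q\in I$ we have $x_q\in[\Delta,1]$. This range meets at most $B=1+\lfloor\log_2(1/\Delta)\rfloor$ dyadic intervals $(2^{-b},2^{1-b}]$. If $x_p$ and $x_q$ lie in the same interval, then $m_{pq}\ge\Delta x_p/x_q\ge\Delta/2$. By Cauchy–Schwarz there are at least $j^2/(2B)$ such unordered pairs, counting those with $p=q$. Thus
$$g_{ik}\ge\Delta\max\{j,\ j^2/(4B)\}.$$
For a fixed item, each value $j\in[K]$ occurs at no more than two positions. Lemma 4 now gives
$$V\le2\sum_{i\ne k}\frac1{g_{ik}}\le\frac{4L}{\Delta}\big(H_{\min(K,4B)}+1\big)=O\Big(\frac{L\Lambda}{\Delta}\Big).$$
Apply Theorem 2. Its other terms are absorbed because $(K-1)\sqrt\Delta\le\sum_{q<K}\sqrt{x_qy_q}\le1$.

**Part 2.** The instance is moderate. Indeed, for $i>K$, replacing item $k$ by $i$ gives $\rho_{i,k}+\Delta_{(i,k)}\le\rho_{k,k}$. For $i\le K$, swapping the two items gives
$$\rho_{i,k}+\Delta_{(i,k)}\le\rho_{i,i}+\rho_{k,k}-\rho_{k,i}\le\max(\rho_{i,i},\rho_{k,k}).$$

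Lemma 4 and (5) give $C_{\rm GL}\ge D/2$. Since $s_e^*\le\Delta_e$, the second inequality of (10) gives $n_e^*(s_e^*)^2\le\Delta_e^2/d_e(\Delta_e)$. By Cauchy–Schwarz,
$$C\le\sum_{e\in F}\sqrt{n_e^*\Delta_e}\,\sqrt{\frac{\Delta_e}{d_e(\Delta_e)}}\le\Big(D\sum_{e\in F}n_e^*\Delta_e\Big)^{1/2}\le\sqrt{2CD}.$$
The last step is (3), applied to the certificate of Lemma 4. So $C\le2D$.

**Part 3.** Let $h=\min\{K-1,\lfloor\frac14\log_2(1/\Delta)\rfloor\}$, so that $h\ge1$ and $H_h=\Omega(\Lambda)$. For $q<K$, set
$$r_q=(K-1-q)\bmod h,\qquad x_q=\sqrt\Delta\,2^{r_q},\qquad y_q=\sqrt\Delta\,2^{-r_q}.$$
Take $\kappa_K=1/2$ and $\theta_L=1/4$. If $L>K$, take $x_K=2\Delta$ and $\theta_{K+1}=\dots=\theta_L$.

Since $K\Delta^{1/4}\le1/8$, all $\theta_i$ lie in $[1/4,1/2]$ and all $\kappa_k$ lie in $[1/2,1]$. Also $m_{qq}=\Delta$ for $q\le\min(K,L-1)$, so the optimum is unique and the gap is $\Delta$.

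Counting down from $K-1$, the set $[K-1]$ contains at least $(K-1)/(2h)$ full blocks of $h$ consecutive integers. Within a block, $m_{pq}=\Delta2^{q-p}$ for $p\ge q$. Thus $g_{ik}\le2\Delta(i-k)$ whenever $\{k,\dots,i-1\}$ lies in one block. Each block contributes to $\sum_e1/\Delta_e$ at least
$$\sum_{j=1}^h\frac{h+1-j}{2j\Delta}\ge\frac{hH_h}{4\Delta}.$$

For $i>K$ and $k\ge K-h$, the terms of (17) with $p=K$ sum to $2\Delta\kappa_k\le2\Delta$, and those with $p>K$ vanish. Hence $g_{ik}\le2\Delta(K+1-k)$, and each item $i>K$ contributes at least $H_h/(2\Delta)$.

Altogether, $\sum_e1/\Delta_e\ge(L-1)H_h/(8\Delta)$. Part 2 and (11) give
$$C_{\rm GL}\ge\frac D2\ge\frac{(L-1)H_h}{80\,\Delta}=\Omega\Big(\frac{L\Lambda}{\Delta}\Big).\qquad∎$$
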